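# CONSISTENCY OF SEQUENTIAL BAYESIAN SAMPLING POLICIES AT EVERY TRUTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** General consistency theorems for Bayesian sampling policies without forced exploration hold for almost every truth under the prior and do not identify the exceptions. We give a sufficient condition, called impatience, for consistency at an individual truth. It allows an arbitrary prior over finitely many exponential families and any integrable loss over finitely many decisions. The truth may be any interior point at which the loss is continuous and the prior gives polynomial mass to small balls. At each such truth, the expected number of wrong decisions among the first $T$ is $O(T^{1-c})$. If every measurement type can affect the optimal decision, as in ranking and selection, the posterior is consistent and the error probability decays faster than every power of $T$. The Bayes-optimal policy for a geometrically distributed budget is impatient for every discount factor, as is a discounted batch knowledge-gradient policy. Examples show that standard value-of-information policies fail under the same hypotheses, and that it is not enough for the truth to lie in the support of the prior.

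**Key words.** Bayesian inference, frequentist consistency, sequential design, value of information, ranking and selection

**AMS subject classifications.** 62F15, 62L05, 62F07, 60G42

## 1. Introduction.

We study problems in which an experimenter holds a prior on an unknown truth, chooses noisy measurements one at a time, and then takes one of finitely many implementation decisions. Frazier and Powell [6] gave a general condition under which a measurement policy learns the best decision without being forced to explore. Like Doob's theorem [4], their result holds outside an unspecified set of truths with prior probability zero. It does not tell an experimenter whether the policy works on the system actually being measured.

With one measurement type, Schwartz's theorem [15] answers this question: given suitable tests, it suffices that the prior charge every Kullback–Leibler neighborhood of the truth. Adaptive sampling creates two new obstacles. First, a part of the prior that fits the heavily sampled types with fewer free parameters gains a Bayes factor polynomial in the time $t$. The posterior mass near the truth may then fall to $t^{-C}$, with $C$ arbitrarily large, and little value is attached to the measurement that would correct the error. Second, when two inferior decisions are tied, the value of separating them may decay more slowly than this. A policy can then work on the tie forever. Section 5.3 shows that this happens to well-known policies under a spike-and-slab prior.

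In this article we show that any fixed geometric discounting of future information overcomes both obstacles, however large $C$ is. Theorem 1 states this as a sufficient condition on the policy. It needs no conjugacy, independence, prior density, or compactness, and no counterpart of Assumption 1 in [6]. We verify the condition for the Bayes-optimal policy under a geometric budget, a formulation used in [16], without solving its dynamic program. The conclusion contrasts with bandit problems, where discounting causes incomplete learning [3].

Earlier results of comparable generality are almost-everywhere statements. Besides [6], they include the theorem of Bect, Bachoc, and Ginsbourger [1] for Gaussian processes and that of Kujala [11] for information maximization. Results at a fixed truth use special structure, such as independent normal beliefs [12, 14] or a prior density bounded above and below on a box [13]. Those assumptions remove the first obstacle. Fudenberg and He [7] obtain guarantees uniform in the truth for cumulative rewards as the discount factor tends to one, whereas ours is fixed. Komiyama [10] used tied inferior alternatives to show that the fixed-budget Bayes-optimal policy can have polynomially large error. Our counterexamples borrow that use of ties.

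Sections 2 and 3 set out the problem and the tools. Section 4 states the main result, section 5 gives applications and counterexamples, and section 6 concludes. The lemmas and the main theorem are proved in the appendix.

## 2. Problem description.

### 2.1. Sampling model.

The measurement types are $x\in\{1,\dots,m\}$. Type $x$ returns a vector with density
$$\exp(\vartheta_x\cdot y-\psi_x(\vartheta_x))$$
with respect to a $\sigma$-finite measure $\nu_x$ that is not concentrated on an affine hyperplane. Let $\Theta$ be the set of $\vartheta=(\vartheta_x)_x$ for which all $\psi_x(\vartheta_x)$ are finite. The prior $Q_0$ is any Borel probability measure on $\Theta$. It may have atoms or charge curved lower-dimensional sets.

The policy chooses $X_{t+1}$ using $\mathcal F_t$, which is generated by the first $t$ measurements and an independent random seed. It then observes $Y_{t+1}$. We realize the observations by giving each type an i.i.d. sequence, read in order.

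A *state* $z=(n_x,s_x)_x$ records the number and the sum of the observations of each type. We write $Z_t=(N_{tx},S_{tx})_x$ for the state at time $t$, and $z+(x,y)$ for the state after one more observation. The posterior at $z$ is $Q_z$, and $\mathbb E^{(z)}$ is the corresponding predictive expectation. The symbols $\mathbb P$, $\mathbb E$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ always refer to a *fixed* truth $\theta$.

### 2.2. Loss function and consistency.

Each decision $i$ in a finite set $\mathcal I$ has a Borel, $Q_0$-integrable loss $R_i:\Theta\to[0,\infty)$. Put $\bar R=1+\max_iR_i$. We ignore states at which $\bar R$ is not posterior integrable, since almost surely they are never reached. The model of [6] takes this form after passing to minimal natural parameters and replacing the loss by its conditional expectation given them.

Let $i(z)$ minimize $\int R_i\,dQ_z$, with ties broken in a fixed order, and let $r(z)$ be the minimum. Write $I_t=i(Z_t)$. Time $t$ is a *mistake* if $R_{I_t}(\theta)>\min_iR_i(\theta)$.

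**DEFINITION 1.** A point $\theta$ is *regular* if it is interior to $\Theta$, every $R_i$ is continuous at $\theta$, and for some $\kappa>0$,
$$Q_0(B(\theta,\delta))\ge\delta^{\kappa}\quad\text{for all small }\delta>0.$$
Type $x$ is *pivotal* at $\theta$ if, for every $i$, there is a regular point that agrees with $\theta$ outside coordinate $x$ and at which $i$ is not optimal.

The exponent $\kappa$ may be arbitrarily large. There is no upper bound on how the prior concentrates, either near $\theta$ or elsewhere.

## 3. Preliminary results.

Fix a regular truth $\theta$. The letters $c,C$ denote positive constants whose values may change from line to line.

### 3.1. The unnormalized posterior.

Translate the parameters so that $\theta=0$, center the observations, and take $\nu_x$ to be their true law. Then $\psi_x$ is convex, vanishes with its gradient at zero, and has a positive definite Hessian there. Hence
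$$\psi_x(\eta)\ge c\min(|\eta|,|\eta|^2)\ \text{ for all }\eta,\qquad \psi_x(\eta)\le C|\eta|^2\ \text{ near }0. \tag{1}$$
By Chernoff's bound, a sum of $n$ observations of one type has norm at least $\lambda$ with probability at most
$$C\exp(-c\min(\lambda^2/n,\lambda)). \tag{2}$$

Define
$$L_z(\vartheta)=\exp\sum_x\big(\vartheta_x\cdot s_x-n_x\psi_x(\vartheta_x)\big),\qquad d\rho_z=L_z\,dQ_0,$$
and write $\rho_z(a)=\int a\,d\rho_z$. If $|a|\le\bar R$, then $\rho_{Z_t}(a)$ is a $\mathbb P$-martingale under every policy.

Fix $A\ge1$ and a large integer $T$. Let $z^{-x}$ be $z$ with the data of type $x$ erased. Call $z$ *typical* if, for all $x$,
$$n_x\le T,\quad |s_x|\le T^{-1/6}\max(n_x,T^{1/2}),\quad \rho_z(\bar R)\le T^A,\quad\rho_{z^{-x}}(\bar R)\le T^A.$$
Call type $x$ *saturated* at $z$ if $n_x\ge T^{1/2}$.

**LEMMA 1.** *With probability $1-O(T^{-A})$, all of $Z_0,\dots,Z_T$ are typical. Every typical state satisfies $\rho_z(B(0,1/T))\ge cT^{-\kappa}$.*

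### 3.2. The value of information.

For a vector $\mathbf n$ of nonnegative integers, let $\zeta_{\mathbf n}$ be the data from $n_x$ further measurements of each type $x$. Their value is
$$g(z;\mathbf n)=r(z)-\mathbb E^{(z)}r(z+\zeta_{\mathbf n})\in[0,r(z)].$$
Write $\mathbf 1=(1,\dots,1)$. The next lemma, an application of Schwartz's testing argument, says that logarithmically many measurements can exploit a hypothesis of polynomial mass.

**LEMMA 2.** *Let $\theta'$ be regular, let $j$ be suboptimal at $\theta'$, and let $A\ge1$. There is $D$ such that, for large $T$ and $n=\lceil D\log T\rceil$, we have $\rho_z(1)\,g(z;n\mathbf 1)\ge T^{-A-1}$ whenever*
$$\rho_z(\bar R)\le T^A,\qquad \rho_z(B(\theta',1/T))\ge T^{-A},\qquad \rho_z(R_j-R_{i(z)})\le T^{-A-1}. \tag{3}$$

### 3.3. Polynomial martingales.

The Taylor coefficients of $\vartheta\mapsto L_z(\vartheta)$ at zero are polynomials in $z$. Let $\mathcal P_d$ be the span of those of order at most $d$, and put $\mathcal P_{-1}=\{0\}$.

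The coefficients of $L_{(x,y)}$ of orders $1,\dots,d$ have mean zero under $\nu_x$. Choose an orthonormal basis $e_x=(e_{xl})_l$ for their span in $L^2(\nu_x)$. All moments of $e_x(Y)$ are finite. Since $L_{z+\zeta}=L_zL_\zeta$, Leibniz's rule gives, for almost every $y$ and all $z$ and $p\in\mathcal P_d$,
$$p(z+(x,y))-p(z)=\sum_l e_{xl}(y)\,D_{xl}p(z), \tag{4}$$
where $D_{xl}$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$. Thus $p(Z_t)$ is a martingale. Its conditional standard deviation under type $x$ is
$$\sigma_xp(z)=\Big(\sum_l D_{xl}p(z)^2\Big)^{1/2},$$
and the increment (4) is at most $|e_x(y)|\,\sigma_xp(z)$ in absolute value.

While only saturated types are measured, the unnormalized posterior is very nearly polynomial.

**LEMMA 3.** *For all $A,B\ge1$ there is $d$ with the following property for large $T$. To each typical $z$ corresponds a linear map $a\mapsto p_a\in\mathcal P_d$. Put*
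$$\operatorname{err}(\zeta)=\sup_{|a|\le\bar R}|\rho_{z+\zeta}(a)-p_a(\zeta)|.$$
*Let $\ell\le T^{1/8}$, and let $\zeta_k$ be the new data after $k$ steps of any policy that uses only types saturated at $z$. With probability at least $1-T^{-B}$, both $\operatorname{err}(\zeta_k)$ and $\mathbb E_k\operatorname{err}(\zeta_{k+1})$ are at most $T^{-B}$ for all $k<\ell$.*

The next two lemmas handle ties. Estimates for fixed designs do not suffice, because adaptive control can localize a martingale [8]. Both lemmas are uniform over policies and initial states.

**LEMMA 4.** *For every $d$ there are $c\in(0,1]$ and $C$ such that, for all $p\in\mathcal P_d$ and $\ell\ge1$, the expected number of changes of $\mathbf 1_{\{p(Z_k)>0\}}$ in $\ell$ steps is at most $C\ell^{1-c}$.*

**LEMMA 5.** *Fix $d$, $D$, and $\eta>0$. For $i\in\mathcal I$, let $u_i=\sup_{p\in\mathcal K_i}p$, where $\mathcal K_i\subset\mathcal P_d$ is nonempty and countable. Call time $k$ pressing if, for some $i$,*
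$$\ell^{-D}\le u_i(Z_k)\le\ell^D,\qquad \sup_{p\in\mathcal K_i}\sigma_{X_{k+1}}p(Z_k)\le\ell^D,\qquad \mathbb E_ku_i(Z_{k+1})\ge(1+\eta)u_i(Z_k).$$
*There are $c>0$ and $\ell_0$, independent of the sets $\mathcal K_i$, such that for $\ell\ge\ell_0$ the probability that $0,\dots,\ell-1$ are all pressing is at most $\exp(-\ell^c)$.*

## 4. Sufficient conditions for consistency at every truth.

Our condition concerns a number $V_i(z)$, interpreted as the value of further experimentation relative to implementing decision $i$ now.

**DEFINITION 2.** A policy is *impatient* if there are $\beta,\gamma\in(0,1)$ and nonempty countable sets $\mathcal A_i$ of Borel functions $a$ with $|a|\le\bar R$ such that
$$V_i(z)=\sup_{a\in\mathcal A_i}\int a\,dQ_z,\qquad V(z)=V_{i(z)}(z)$$
satisfy the following almost surely at every time $t$, with $z=Z_t$ and $x=X_{t+1}$:
$$V(z)\ge\gamma^n g(z;n\mathbf 1)\quad\text{for all }n\ge1, \tag{5}$$
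$$V(z)\le\beta\,\mathbb E^{(z)}V_{i(z)}(z+(x,Y)). \tag{6}$$

Condition (5) says that the valuation takes account of the option to measure everything, however heavily discounted. The policy is not required to exercise that option. Condition (6) says that the chosen measurement pays for the delay it causes. Neither condition refers to the truth.

**THEOREM 1.** *Let the policy be impatient, and let $\theta$ be any regular truth.*

(a) *For some $c>0$, the expected number of mistakes before time $T$ is $O(T^{1-c})$. The fraction of mistakes tends to zero almost surely.*

(b) *If type $x$ is pivotal at $\theta$, then $\mathbb P\{N_{Tx}\le D\log T\}=O(T^{-A})$ for all $A$ and $D$. In particular, $N_{Tx}/\log T\to\infty$ almost surely.*

(c) *If every type is pivotal at $\theta$, then*
$$\mathbb P\{T\text{ is a mistake}\}=O(T^{-A})\quad\text{for every }A.$$
*Almost surely there are finitely many mistakes, and the posterior converges weakly to the point mass at $\theta$.*

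If $\Theta$ is open and the losses are continuous, then $Q_0$-almost every point is regular, by differentiation of measures. The prior expected loss is nonincreasing in time, so (a) and dominated convergence then also give consistency in the sense of [6].

To explain the proof, put $v_i(z)=\rho_z(1)V_i(z)=\sup_{a\in\mathcal A_i}\rho_z(a)$ and $v(z)=v_{i(z)}(z)$. The predictive density of an observation with respect to $\nu_x$ is $\rho_{z+(x,y)}(1)/\rho_z(1)$. Thus (6) is equivalent to an inequality under the true law:
$$\mathbb E_t\,v_{I_t}(Z_{t+1})\ge v(Z_t)/\beta. \tag{7}$$
Lemmas 3 and 5 show that saturated types cannot sustain this growth unless $v$ becomes smaller than any given power of $1/T$.

Precisely, divide $\{0,\dots,T-1\}$ into consecutive blocks of equal length, discarding any remainder. A block is *clean* if $X_{t+1}$ is saturated at the start of the block for every $t$ in it. At most $m(T^{1/2}+1)$ blocks fail to be clean.

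**LEMMA 6.** *Let the policy be impatient. Fix $A,D\ge1$ and $\epsilon\in(0,1/8]$, and use blocks of length $\lfloor T^\epsilon\rfloor$. With probability $1-O(T^{-A})$, every clean block contains a time $t$ with $v(Z_t)<T^{-D}$.*

By Lemma 2 and (5), a mistake or a neglected pivotal type keeps $v$ above a fixed power of $1/T$. This gives (b), and then (c). Lemma 4 converts the frequent correct decisions supplied by Lemma 6 into (a).

## 5. Applications.

### 5.1. Two impatient policies.

Fix $\beta\in(0,1)$. Suppose the budget $\tau$ is independent of everything else, is revealed only when exhausted, and satisfies $\Pr\{\tau\ge t\}=\beta^t$. The minimal expected loss $U$ satisfies
$$U(z)=(1-\beta)r(z)+\beta\min_x\mathbb E^{(z)}U(z+(x,Y)). \tag{8}$$
The *Bayes-optimal policy* always measures a minimizer in (8).

The *discounted batch knowledge-gradient policy* requires no dynamic programming. Fix a tolerance $\lambda\in(\beta,1]$. At state $z$, choose $\mathbf n\ne0$ for which $\beta^{|\mathbf n|}g(z;\mathbf n)$ is at least $\lambda$ times its maximum, where $|\mathbf n|=\sum_xn_x$. Take one measurement of any type with $n_x\ge1$, and then plan again.

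**THEOREM 2.** *Both policies are impatient, for every prior, loss, discount factor, and tie-breaking rule.*

*Proof.* In Definition 2 we may use uncountable families. Indeed, a countable subfamily dense in $L^1(Q_0)$ gives the same suprema, by dominated convergence along subsequences.

For the first policy, let $\mathcal A_i$ consist of the functions $R_i-f$, where $f$ is the risk function of a policy and decision rule run on fresh data with budget $\tau$. Then $V_i(z)=\int R_i\,dQ_z-U(z)$, and (8) gives equality in (6). One available strategy measures each type $n$ times, retains $i(z)$ if $\tau<mn$, and otherwise takes the Bayes decision given those measurements. This gives (5) with $\gamma=\beta^m$.

For the second policy, use the functions $\beta^{|\mathbf n|}(R_i-f)$, where $\mathbf n\ge0$ and $f$ is the risk function of a decision rule based on $\zeta_{\mathbf n}$. Then $V(z)=\max_{\mathbf n}\beta^{|\mathbf n|}g(z;\mathbf n)$, which gives (5). After the first measurement, the rest of the chosen batch remains available. Therefore
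$$\mathbb E^{(z)}V_{i(z)}(z+(x,Y))\ge\beta^{|\mathbf n|-1}g(z;\mathbf n)\ge(\lambda/\beta)V(z),$$
and (6) holds with $\beta/\lambda$ in place of $\beta$. ∎

### 5.2. Ranking and selection.

Let $\mathcal I=\{1,\dots,m\}$ with $m\ge2$, and let $\Theta$ be open. Alternative $x$ has a continuous, $Q_0$-integrable reward $\mu_x(\vartheta_x)$, and all rewards have the same open interval as their range. The loss is $R_i=\max_x\mu_x-\mu_i$. This includes normal observations with known or unknown variances, as well as Bernoulli, Poisson, and exponential observations.

**COROLLARY 1.** *Suppose $Q_0(d\vartheta)\ge q(\vartheta)\,d\vartheta$ for some positive continuous function $q$ on $\Theta$. Under either policy of section 5.1, all conclusions of Theorem 1 hold at every $\theta\in\Theta$, including truths with ties.*

*Proof.* Every point is regular. Decision $i\ne x$ becomes suboptimal when $\mu_x$ is raised above $\mu_i$. Decision $x$ becomes suboptimal when $\mu_x$ is lowered below another reward. Hence every type is pivotal. ∎

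The remainder of the prior is unrestricted. It may encode sparsity, equalities between alternatives, or a nonlinear parametric model.

### 5.3. Two counterexamples.

Consider two alternatives with rewards $\mu_1,\mu_2$. Type 1 returns a normal vector with identity covariance and mean $(\mu_1,\xi)$, where $\xi\in\mathbb R^k$ describes auxiliary outputs. Type 2 returns a $N(\mu_2,1)$ variable.

Under the prior, $\mu_1\sim N(0,1)$ is independent of $(\xi,\mu_2)$. With probability $1-\epsilon$ (the spike), $(\xi,\mu_2)=0$. With probability $\epsilon\le1/2$ (the slab), $\xi\sim H$ and $\mu_2\sim N(0,1)$ independently. The truth is $(\mu_1,\xi,\mu_2)=(0,0,1)$.

**THEOREM 3.** *Fix $\delta>0$. In each case below, for small enough $\epsilon$, alternative 2 is never measured with probability at least $1-\delta$, and every time $t\ge1$ is a mistake with probability at least $1/2-\delta$.*

(a) *The policy measures the type with the largest value of $\sup_{n\ge1}n^{-\alpha}g_x(z;n)$, where $g_x(z;n)$ is the value of $n$ measurements of type $x$. Here $\alpha\ge0$, $k\ge2\alpha+2$, and $H=N(0,I_k)$.*

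(b) *The policy is impatient with given constants $\beta,\gamma$. Here $k=1$, and $H$ has density proportional to $\exp(-\xi^{-4}-\xi^2)$.*

In (a), $\alpha=0$ gives the value of perfect information [9], and $\alpha=1$ gives the KG(∗) policy of [5]. Corollary 1 applies to the same problem, so impatient policies succeed where these fail. In (b), the prior has full support and equal allocation is consistent by Schwartz's theorem. Thus the mass condition in Definition 1 cannot be replaced by a support condition.

*Proof.* Let $(W_n,W'_n)$ be the sum of the first $n$ observations of type 1. By the law of the iterated logarithm, for some $C_\delta$ the event
$$W_n^2+|W'_n|^2\le(n+1)\big(C_\delta+0.1\log(n+1)\big)\quad\text{for all }n$$
has probability at least $1-\delta$. We work on this event and show by induction that type 2 is never chosen. Constants do not depend on $\epsilon$.

After $n$ measurements, all of type 1, the posterior means of the rewards are $W_n/(n+1)$ and $0$. The posterior probability of the slab satisfies
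$$\pi_n\le2\epsilon\int\exp(\xi\cdot W'_n-n|\xi|^2/2)\,H(d\xi).$$
The posterior mean of $|\mu_2|$ is at most $\pi_n$. Independence and Jensen's inequality therefore give
$$g_0(n_1)\le g(Z_n;(n_1,n_2))\le g_0(n_1)+\pi_n,$$
where $g_0(n_1)$ is the value when $\mu_2$ is known to be zero. We have $g_0(0)=0$. For $n_1\ge1$, put $s^2=n_1/((n+1)(n+1+n_1))$ and $a=|W_n|/((n+1)s)$. Then, with $\chi$ standard normal,
$$g_0(n_1)=s\,\mathbb E(\chi-a)^+\ge cse^{-a^2}. \tag{9}$$

In (a), take $n_1=n+1$ in (9). The index of type 1 is at least $c(n+1)^{-\alpha-0.7}$. The index of type 2 is at most $\pi_n\le C\epsilon(n+1)^{-k/2+0.05}$, which is smaller for all $n$ if $\epsilon$ is small.

In (b), for $n\ge1$ use $\xi W'_n-n\xi^2/2\le (W'_n)^2/n-n\xi^2/4$ and $n\xi^2/4+\xi^{-4}\ge n^{2/3}/4$. These give $\pi_n\le C\epsilon\exp(-n^{2/3}/5)$. Taking $n_1=\lceil\sqrt{n+1}\rceil$ in (9) and using (5) gives
$$V(Z_n)\ge\exp\big(-C\sqrt{n+1}\,\log(n+2)\big).$$
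An observation of type 2 has the same law at every point of the spike. Splitting each integral in $V_i$ into spike and slab shows that
$$\mathbb E^{(Z_n)}V_{I_n}(Z_n+(2,Y))\le V(Z_n)+2\int_{\rm slab}\bar R\,dQ_{Z_n}\le V(Z_n)+C\pi_n.$$
Choosing type 2 would thus require $(1/\beta-1)V(Z_n)\le C\pi_n$. This is false for all $n$ if $\epsilon$ is small.

In both cases, a mistake occurs on our event whenever $W_t>0$. ∎

## 6. Conclusion.

Two inequalities on a policy's valuation guarantee consistency at every regular truth, and Bayes optimality for a geometric budget implies both. The constants depend on the truth, and we have not tried to optimize the exponent in Theorem 1(a). The exact prior mass threshold between Theorem 1 and Theorem 3(b) remains open. Our argument does not cover one-step policies, whose valuations need not satisfy (5), or the Bayes-optimal policy for a deterministic budget.

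## Appendix.

We repeatedly use *completion*. A policy that takes at most $n$ observations of each type in a set can be continued until it has exactly $n$ of each. Its final data are then the first $n$ unread entries of each sequence. If a function of the state is a submartingale under every policy, completion can only increase its expectation.

**Proof of Lemma 1.** The bounds on $S_{tx}$ follow from (2) and a union bound over sample counts. The processes $\rho_{Z_t}(\bar R)$ and $\rho_{Z_t^{-x}}(\bar R)$ are nonnegative martingales, so Doob's inequality gives the other bounds. At a typical state, (1) gives $L_z\ge c$ on $B(0,1/T)$. ∎

**Proof of Lemma 2.** Choose $j'$, $\epsilon>0$, and $\delta\le1$ so that $R_j-R_{j'}\ge\epsilon$ on $\mathcal U=\{\max_x|\vartheta_x-\theta'_x|<\delta\}$. Take $n$ fresh observations of each type. Choose $j'$ if every sample mean is within $\delta'$ of its expectation under $\theta'$, and choose $j$ otherwise.

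Apply (1), centered at $\theta'$, and take $\delta'=c\delta/2$. If $|\vartheta_x-\theta'_x|\ge\delta$ and the sample mean of type $x$ passes its test, the likelihood ratio of $\vartheta_x$ to $\theta'_x$ is at most $e^{-c'n}$, where $c'=c\delta^2/2$. So $j'$ is chosen with probability at most $e^{-c'n}$, uniformly outside $\mathcal U$. On $B(\theta',1/T)$ it is chosen with probability at least $1/2$ for large $n$ and $T$, by Chebyshev's inequality. Comparing this rule with $i(z)$ gives
$$\rho_z(1)g(z;n\mathbf 1)\ge-T^{-A-1}+\tfrac12\epsilon T^{-A}-e^{-c'n}T^A.$$
Take $D=(2A+1)/c'$. ∎

**Proof of Lemma 3.** Let $\mathcal N$ be the set where $|\vartheta_x|\le T^{-1/8}$ for every saturated $x$. If $x$ is saturated and $|\vartheta_x|>T^{-1/8}$, then (1) gives
$$\vartheta_x\cdot s_x-n_x\psi_x(\vartheta_x)\le n_x|\vartheta_x|(T^{-1/6}-cT^{-1/8})\le-c'T^{1/4}.$$
The bound on $\rho_{z^{-x}}(\bar R)$ now yields $\rho_z(\bar R\mathbf 1_{\mathcal N^c})\le mT^Ae^{-c'T^{1/4}}$.

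Let $L^d_\zeta$ be the Taylor polynomial of $L_\zeta$ of degree $d$ in the saturated coordinates of $\vartheta$. Define $p_a(\zeta)=\int_{\mathcal N}aL^d_\zeta\,d\rho_z$. Then
$$\operatorname{err}(\zeta)=\int\bar R\,|L_\zeta-\mathbf 1_{\mathcal N}L^d_\zeta|\,d\rho_z,$$
which is a submartingale along $\zeta_k$.

Complete the data to $\zeta^*$, with $\ell$ observations of each saturated type. For $\vartheta\in\mathcal N$ and complex $|w|\le T^{1/16}$,
$$\mathbb E|L_{\zeta^*}(w\vartheta)|=\exp\Big(\ell\sum_{x\text{ saturated}}\big[\psi_x(\operatorname{Re}w\,\vartheta_x)-\operatorname{Re}\psi_x(w\vartheta_x)\big]\Big)\le C.$$
Here we use that $\psi_x$ is analytic near zero and that $\ell|w\vartheta_x|^2\le1$. Cauchy's formula in $w$ gives $\mathbb E|L_{\zeta^*}(\vartheta)-L^d_{\zeta^*}(\vartheta)|\le CT^{-(d+1)/16}$.

For large $d$ it follows that $\mathbb E\operatorname{err}(\zeta_\ell)\le T^{-2B}$. Apply Doob's inequality to the martingale $\mathbb E_k\operatorname{err}(\zeta_\ell)$, which dominates both quantities in the statement. ∎

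**Proof of Lemma 4.** Call time $k$ *$K$-close for $p$* if $|p(Z_k)|<K\sigma_{X_{k+1}}p(Z_k)$. We prove by induction on the degree that, for some $c\in(0,1]$ and all $K\ge1$,
$$\mathbb E\,\#\{k<\ell:k\text{ is }K\text{-close for }p\}\le CK\ell^{1-c}. \tag{10}$$
At any other time, a sign change has conditional probability at most $K^{-2}$. Taking $K=\ell^{c/3}$ then proves the lemma.

*Step 1: Freezing the variances.* Constant polynomials have no close times. Suppose (10) holds with exponent $c$ for all $D_{xl}p$. Divide time into windows of length $w=\lceil\ell^{c/4}\rceil$. Stop a window at its first time that is $w^2$-close for some $D_{xl}p$, or just after an observation with $|e_x(Y)|>w/2$. The expected number of times lost by stopping is at most
$$Cw(w^2\ell^{1-c}+\ell w^{-2})\le C\ell^{1-c/4}.$$

Before the stop, each $D_{xl}p$ changes by a relative amount at most $1/(2w)$ per step. Hence $\sigma_xp(Z_k)\in[s_x/2,2s_x]$, where $s_x$ now denotes its value at the start of the window. Condition on that start, and label the types so that $s_1\ge\dots\ge s_m$. Write $M_k=p(Z_k)$, and let $F_j(K)$ be the expected number of times before the stop with $X_{k+1}=j$ and $|M_k|<Ks_j$. It suffices to show that
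$$F_j(K)\le CKw^{1-3^{-j}}\qquad(K\ge1), \tag{11}$$
since summing over types and windows then gives (10) with exponent $3^{-m}c/4$.

*Step 2: An occupation estimate.* We use induction on $j$. We may assume $s_j>0$, scale so that $s_j=1$, and take $K$ larger than a fixed constant. For $b\ge4K$, let $f$ be even with $f(0)=0$. On $[0,b]$ let $f'$ interpolate linearly between $(0,0)$, $(2K,1)$, and $(b,0)$, and let $f'=0$ beyond $b$. Then $0\le f\le b/2$, $f''\ge-2/b$, and $f''=1/(2K)$ on $(-2K,2K)$. The conditional drift of $f(M_k)$ has the following lower bounds.

- For a type $x\ge j$, the variance is at most $4$, so the drift is at least $-4/b$.
- At a time counted by $F_j(K)$, the drift is at least $1/(32K)-4/b$. Indeed, the increment $\Delta$ has variance at least $1/4$ and bounded fourth moment, so $\mathbb E_k[\Delta^2;|\Delta|\le K]\ge1/8$.
- For $x<j$ and $|M_k|\ge2bs_x$, the function is at its maximum and can fall only if $|\Delta|\ge bs_x$. Chebyshev's inequality gives drift at least $-2/b$.
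- For $x<j$ and $|M_k|<2bs_x$, the drift is at least $-b/2$.

The expected total drift is at most $b/2$, so
$$F_j(K)\le CK\Big(b+w/b+b\sum_{x<j}F_x(2b)\Big)\le CK\big(b+w/b+b^2w^{1-3^{1-j}}\big).$$
Take $b=w^{3^{-j}}$ to obtain (11). If this $b$ is less than $4K$, then (11) follows from $F_j(K)\le w$. ∎

**Proof of Lemma 5.** All estimates below are for large $\ell$.

*Step 1: Moments.* Fix a nonempty set $S$ of types, a state $z$, and $p\in\mathcal P_d$. Let $\zeta(n)$ consist of $n$ fresh observations of each type in $S$, and put $M(n)=p(z+\zeta(n))-p(z)$. For $x\in S$ and integers $\lambda\ge1$ and $w\ge2d$,
$$\|M(w)\|_2^2\ge w\,\sigma_xp(z)^2,\qquad \|M(\lambda w)\|_4\le C\lambda^{d/2}\|M(w)\|_2. \tag{12}$$
The first inequality holds because $(\sigma_xp)^2$ is a submartingale.

For the second, write $L_{\zeta(n)}$ as a product of factors $1+(L_{(x,Y)}-1)$ and expand. This expresses $M(n)$ as an orthogonal sum over nonempty sets of at most $d$ observations. The norm of a term depends only on how many of its observations have each type. Since $\binom{\lambda w}{r}\le(2\lambda)^r\binom wr$ for $r\le d$, we get $\|M(\lambda w)\|_2^2\le(2\lambda)^d\|M(w)\|_2^2$.

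It remains to compare the $L^4$ and $L^2$ norms under a fixed sampling order, as in Bonami's inequality [2]. Burkholder's inequality gives $\|M(n)\|_4^2\le C\sum_k\|\Delta_k\|_4^2$, where $\Delta_k$ are the increments. Formula (4) and induction on the degree give $\|\Delta_k\|_4\le C\|\Delta_k\|_2$. Thus $\|M(n)\|_4\le C\|M(n)\|_2$, and the same holds after adding the constant $p(z)$. This closes the induction and proves (12).

*Step 2: Reduction to balanced sampling.* A sequence of types is *$(S,h)$-balanced* if each of its consecutive disjoint blocks of length $h$ uses exactly the types in $S$. We prove the following claim in Steps 3–5.

> For every $\epsilon\in(0,1]$ there is $\epsilon'\in(0,\epsilon)$ with this property. Let $G$ and $h$ be the largest powers of two not exceeding $\ell^\epsilon$ and $\ell^{\epsilon'}$. From any state, under any policy that is surely $(S,h)$-balanced, the next $G$ times are all pressing with probability at most $\exp(-G^{1/4})$.

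Given the claim, set $\epsilon_m=1$ and $\epsilon_{j-1}=\epsilon_j'$, and let $h_j$ be the power of two corresponding to $\epsilon_j$. Every sequence of $h_m$ types contains an aligned block of some length $h_j$, $j\ge1$, that is $(S,h_{j-1})$-balanced for some $S$. Indeed, if a block of length $h_j$ uses at most $j$ types and is not balanced, one of its subblocks uses at most $j-1$ types. This descent ends by $j=1$.

For each $j$, block, and $S$, modify the policy within the block. Follow it as long as its choices can be extended to a balanced sequence, and afterward follow such an extension. The two policies agree whenever the original block is $(S,h_{j-1})$-balanced. The claim and a union bound over at most $m2^m\ell$ choices prove the lemma.

*Step 3: Extracting a polynomial.* Consider a pressing time, with state $z$, type $x$, index $i$, and $u=u_i(z)$. The next value of $u_i$ is at most $u+\ell^D|e_x(Y)|$. Moreover, $\mathbb E[|e_x(Y)|;|e_x(Y)|>\sqrt h]$ decays faster than every power of $\ell$. Hence there are $p\in\mathcal K_i$ and $y$ satisfying (4), with $|e_x(y)|\le\sqrt h$, such that $p(z+(x,y))>(1+\eta/2)u$. Since $p(z)\le u$, this implies
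$$\sigma_xp(z)\ge u/h,\qquad p(z)\ge-h\,\sigma_xp(z). \tag{13}$$

*Step 4: Raising the polynomial and keeping it high.* Set
$$K=|\mathcal I|(\lceil20D/\epsilon\rceil+2),\qquad b=3d+1,\qquad B=bK+2b+d+2.$$
Take $\epsilon'=\epsilon/(20(BK+2))$, so that $h^{BK+2}\le G^{1/10}$. An *attempt* consists of $K$ stages. Stage $k$ lasts $w_kh$ steps, where $w_k=\lceil G^{1/2}\rceil h^{B(K-k)}$. An attempt takes at most $G^{3/5}$ steps.

Condition on the start of stage $k$, at state $z$. If that time is pressing, select $i$ and $p$ as in (13). Otherwise take $p=0$, in which case the bounds below are trivial. Put $w=w_k$ and $\omega=\|M(w)\|_2$, and let $\Delta$ be the change in $p$ during the stage.

Each type in $S$ is measured between $w$ and $wh$ times in the stage. By completion, $\Delta$ is a conditional expectation of $M(wh)$, and $M(w)$ is a conditional expectation of $\Delta$. Therefore
$$\mathbb E\Delta=0,\qquad \omega\le\|\Delta\|_2\le\|\Delta\|_4\le Ch^{d/2}\omega.$$
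Hölder's inequality gives $2\mathbb E\Delta^+=\mathbb E|\Delta|\ge\|\Delta\|_2^3/\|\Delta\|_4^2\ge ch^{-d}\omega$. By the Paley–Zygmund inequality, the event
$$E_k=\{\Delta\ge3h^{-b}\omega\}$$
has conditional probability at least $ch^{-3d}\ge h^{-b}$.

At most $Kh^{1-B}w\le w$ steps of the attempt remain after this stage. At each of them, completion and both parts of (12) give, for $x\in S$,
$$\mathbb E(\sigma_xp)^2\le\mathbb E\,\sigma_xp(z+\zeta(2wh))^2\le\frac{\|M(3wh)\|_2^2}{wh}\le\frac{Ch^d\omega^2}{wh}.$$
Let $E'_k$ be the event that, during the rest of the attempt, $p$ moves more than $h^{-b}\omega$ from its value at the end of stage $k$. By Doob's inequality, its conditional probability is at most $CKh^{d+2b-B}=CKh^{-bK-2}$.

Call the attempt *successful* if all $E_k$ and no $E'_k$ occur. Given the past before the attempt, this has probability at least
$$h^{-bK}-CK^2h^{-bK-2}\ge\tfrac12G^{-1/10}.$$

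*Step 5: Success contradicts pressing.* Suppose that an attempt is successful and all its stages start at pressing times. Consider a stage with state $z$, type $x$, and index $i$. By (12) and (13), at the start of every later stage,
$$u_i\ge p(z)+2h^{-b}\omega\ge(2h^{-b}\sqrt w-h)\,\sigma_xp(z)\ge h^{-b-1}G^{1/4}u_i(z)\ge\ell^{\epsilon/10}u_i(z).$$
Some index is selected at least $\lceil20D/\epsilon\rceil+2$ times. At its last selection we would have $u_i>\ell^D$, a contradiction.

At least $\lfloor G^{2/5}\rfloor$ attempts fit into $G$ steps. The probability that all fail is at most $\exp(-G^{1/4})$, which proves the claim. ∎

**Proof of Lemma 6.** Condition on the start of a block, at a typical state $z$ with some saturated type. Modify the policy so that, from its first request for a type not saturated at $z$, it uses a fixed saturated type instead. This changes nothing if the block is clean. Apply Lemma 3 with $B=A+D+2$, and put $\mathcal K_i=\{p_a:a\in\mathcal A_i\}$. Then $|u_i(\zeta)-v_i(z+\zeta)|\le\operatorname{err}(\zeta)$.

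Suppose that the block is clean, its states are typical, the bounds of Lemma 3 hold, and $v\ge T^{-D}$ throughout. At each time let $i$ be the current decision. With $\eta=(1/\beta-1)/2$, inequality (7) gives, for large $T$,
$$\tfrac12T^{-D}\le u_i(\zeta_k)\le2T^A,\qquad \mathbb E_ku_i(\zeta_{k+1})\ge(1+\eta)u_i(\zeta_k).$$
Also $\mathbb E_k|p_a(\zeta_{k+1})-p_a(\zeta_k)|\le2T^A+2$. The $L^1$ and $L^2$ norms are equivalent on the span of $e_x$, so $\sigma_xp_a(\zeta_k)\le CT^A$ for the chosen type $x$, uniformly in $a$.

Every time in the block is therefore pressing, for a fixed exponent depending on $A,D,\epsilon$. Lemma 5 bounds the probability of this by $\exp(-\lfloor T^\epsilon\rfloor^c)$. Sum this bound and the failure probability $T^{-B}$ over the blocks, and apply Lemma 1. ∎

**Proof of Theorem 1.** (a) Take $A=\kappa+2$. By Lemma 1, typical states satisfy the first two inequalities of (3) with $\theta'=\theta$. Lemma 2 and (5) then give $D$ such that, whenever $Z_s$ is typical and $v(Z_s)<T^{-D}$,
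$$\rho_{Z_s}(R_j-R_{I_s})>T^{-A-1}\quad\text{for every }j\text{ suboptimal at }\theta. \tag{14}$$

Let $d$ be given by Lemma 3 with $B=A+2$, and let $c$ be the corresponding exponent in Lemma 4. Form short blocks of length $\ell'=\lfloor T^{c/16}\rfloor$. Group them into long blocks of length $\ell=\ell'\lfloor T^{1/8}/\ell'\rfloor$.

In each long block that starts at a typical state with some saturated type, modify the policy as in the preceding proof and define
$$q_{ij}=p_{R_j-R_i}-\tfrac12T^{-A-1}\in\mathcal P_d.$$
By Lemma 4, the expected total number of sign changes of these polynomials, over all such blocks, is at most $CT\ell^{-c}$.

With probability $1-O(1/T)$, all states are typical, all these approximations hold, and the conclusion of Lemma 6 holds for the short blocks. On this event, consider a mistake at time $t$ in a clean long block. Its short block is clean, so it contains a time $s$ satisfying (14). The polynomial $q_{I_sI_t}$ is positive at time $s$. It is negative at time $t$, because $I_t$ is then a Bayes decision. So it changes sign within the short block.

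Counting also the long blocks that are not clean and the discarded remainder, the expected number of mistakes is at most
$$O(1)+O(\ell\,T^{1/2})+C\ell'T\ell^{-c}=O(T^{1-c/16}).$$
Markov's inequality and the Borel–Cantelli lemma along powers of two give the almost sure statement.

(b) Fix $A,D\ge1$. For each $i$, choose a regular point $\theta^{(i)}$ as in the definition of a pivotal type. By (2), there is $D_1$ such that, with probability $1-O(T^{-A})$, all partial sums of at most $D\log T$ observations of type $x$ have norm at most $D_1\log T$.

Suppose this holds, all states are typical, and $N_{Tx}\le D\log T$. For $t\le T$ and $\vartheta\in B(\theta^{(i)},1/T)$, type $x$ contributes at least $-C\log T$ to $\log L_{Z_t}(\vartheta)$. Each other type contributes at least $-C$. Hence, for some $A'\ge A$,
$$\rho_{Z_t}(B(\theta^{(i)},1/T))\ge T^{-A'}\quad\text{for all }i\text{ and }t\le T.$$
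Apply Lemma 2 with exponent $A'$, $j=I_t$, and $\theta'=\theta^{(I_t)}$. With (5), it gives $v(Z_t)\ge T^{-D'}$ for all $t\le T$ and some fixed $D'$. For large $T$ there is a clean block of length $\lfloor T^{1/8}\rfloor$, so by Lemma 6 this event has probability $O(T^{-A})$. The Borel–Cantelli lemma gives the almost sure statement.

(c) Fix $A\ge1$ and $\mathcal U=\{\max_x|\vartheta_x|<\delta\}$ with $\delta\le1$. Let $c$ be the constant in (1). For large $D$, part (b) and (2) show that, with probability $1-O(T^{-A})$, the state $Z_T$ is typical and
$$N_{Tx}>D\log T,\qquad |S_{Tx}|\le\tfrac12c\delta N_{Tx}\qquad\text{for all }x.$$
As in the proof of Lemma 3, it follows that $\rho_{Z_T}(\bar R\mathbf 1_{\mathcal U^c})\le mT^{A-c\delta^2D/2}$. Divide by the lower bound on $\rho_{Z_T}(1)$ from Lemma 1. For large enough $D$, this gives
$$\int_{\mathcal U^c}\bar R\,dQ_{Z_T}\le T^{-A}. \tag{15}$$

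For small $\delta$, every decision suboptimal at $\theta$ is worse than a fixed optimal decision by a positive constant throughout $\mathcal U$. Then (15) excludes a mistake for large $T$. Taking $A=2$ and applying the Borel–Cantelli lemma for rational $\delta$ proves the almost sure statements. ∎

## REFERENCES

[1] J. Bect, F. Bachoc, and D. Ginsbourger, *A supermartingale approach to Gaussian process based sequential design of experiments*, Bernoulli, 25 (2019), pp. 2883–2919.

[2] A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier, 20 (1970), pp. 335–402.

[3] M. Brezzi and T.L. Lai, *Incomplete learning from endogenous data in dynamic allocation*, Econometrica, 68 (2000), pp. 1511–1516.

[4] J.L. Doob, *Application of the theory of martingales*, in Le Calcul des Probabilités et ses Applications, CNRS, Paris, 1949, pp. 23–27.

[5] P.I. Frazier and W.B. Powell, *Paradoxes in learning and the marginal value of information*, Decision Anal., 7 (2010), pp. 378–403.

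[6] P.I. Frazier and W.B. Powell, *Consistency of sequential Bayesian sampling policies*, SIAM J. Control Optim., 49 (2011), pp. 712–731.

[7] D. Fudenberg and K. He, *Patient Learning in Endogenous Environments*, preprint, arXiv:2611.37896, 2026.

[8] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, *Localization for controlled random walks and martingales*, Electron. Commun. Probab., 19 (2014).

[9] R.A. Howard, *Information value theory*, IEEE Trans. Systems Sci. Cybernet., 2 (1966), pp. 22–26.

[10] J. Komiyama, *Suboptimal Performance of the Bayes Optimal Algorithm in Frequentist Best Arm Identification*, preprint, arXiv:2202.05193, 2022.

[11] J.V. Kujala, *Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation*, Bernoulli, 22 (2016), pp. 615–651.

[12] Y. Li and S. Gao, *On the Finite-Time Performance of the Knowledge Gradient Algorithm*, arXiv:2206.06847, 2022.

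[13] D. Russo, *Simple Bayesian algorithms for best-arm identification*, Oper. Res., 68 (2020), pp. 1625–1647.

[14] I.O. Ryzhov, *On the convergence rates of expected improvement methods*, Oper. Res., 64 (2016), pp. 1515–1528.

[15] L. Schwartz, *On Bayes procedures*, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 4 (1965), pp. 10–26.

[16] J. Xie and P.I. Frazier, *Sequential Bayes-optimal policies for multiple comparisons with a known standard*, Oper. Res., 61 (2013), pp. 1174–1189.
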